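# MAT Learners for Tree Series – a Short Correctness Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drewes, Högberg, and Maletti showed that every correct implementation of their abstract observation table yields a learner for minimal deterministic weighted tree automata over a semifield. We give a short proof of this theorem for the same learner. Termination, minimality, and the treatment of counterexamples all follow from one substitution formula. The proof also shows that one of the three conditions imposed on the table can be omitted.

## 1 Introduction

We consider the exact learning of a tree series $\psi$, i.e., a function from trees to a commutative semifield, that is computed by a deterministic weighted tree automaton (dwta). The learner works in Angluin's model of a *minimal adequate teacher* (MAT) [1]. It may ask for the value of $\psi$ on a tree, and it may submit an automaton, which the teacher either approves or refutes by a counterexample.

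Angluin's algorithm was carried over to trees by Sakakibara [15] and by Drewes and Högberg [6], to all-accepting dwta by Drewes and Vogler [8], and to arbitrary dwta by Maletti [12]; see [5] for a survey. For strings, Pasti et al. [13] give a learner over semifields that takes a quotient of an auxiliary automaton, and Aristote [2] treats outputs in monoids within the categorical framework of [4].

Drewes, Högberg, and Maletti [7] made the learner of [12] independent of its data structure. Their main theorem [7, Theorem 6 and Corollary 8] states that, with any correct implementation of an *abstract observation table*, the learner terminates and returns a minimal dwta for $\psi$. Their proof, which builds on [12], is the closest earlier work and the simplest earlier proof known to us. It has four ingredients:

- Borchardt's Myhill-Nerode theorem for tree series [3];
- a lemma stating that each hypothesis is correct on all stored trees [7, Lemma 5];
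- a lemma stating that counterexamples survive a replacement step, proved in three cases according to which coefficients vanish [7, Lemma 7];
- a termination argument for the replacements, for which the reader is referred to [8].

Our proof keeps the learner and the outer counting argument, and it relies on no external result. Its main point is to write the learner's test as $\psi(cu)=w\cdot\psi(cs)$, where $c$ is a context, $s$ is the representative of the tree $u$, and $w$ is the weight of the transition from $u$ to $s$. The hypothesis satisfies the same equation by construction. So if the test is passed and the hypothesis is right on $cs$, it is right on $cu$. Nothing is cancelled in this inference, and the three cases disappear. The lemma on stored trees is not needed, and neither is the condition on tables that makes it true. The Myhill-Nerode theorem is replaced by a direct injection of the learner's states into those of any automaton for $\psi$.

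The tools themselves are standard. Replacing parts of a counterexample by representatives until an error shows up is Shapiro's contradiction backtracking [16], as used in [6, 7]. For strings, the idea appears in the work of Rivest and Schapire [14]; see also [10]. Our Lemma 1 is folklore, and instances of it occur inside the proofs of [7]. The injection is the easy half of the usual Myhill-Nerode argument. Comparing trees by equations with explicit scalars, rather than by quotients, is also how Fülöp and Vogler [9] define their congruence. Our contribution is to show that these tools suffice.

Section 2 fixes notation and proves the substitution formula. Section 3 recalls the learner and proves the theorem. Section 4, on which that proof does not depend, recalls one implementation of the data type.

## 2 Preliminaries

Throughout, $\mathbb S$ is a commutative semifield. We use only its multiplication, under which $\mathbb S\setminus\{0\}$ is an abelian group and $0$ is absorbing.

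### Alphabets, Trees, and Contexts

We fix a finite ranked alphabet $\Sigma$. For a set $X$, let $\Sigma(X)$ consist of the expressions $f[x_1,\dots,x_k]$ in which $f\in\Sigma$ has rank $k\ge 0$ and $x_1,\dots,x_k\in X$. The set $\mathrm T_\Sigma$ of *trees* is the least set with $\Sigma(\mathrm T_\Sigma)\subseteq\mathrm T_\Sigma$. A *context* is a tree in which exactly one leaf, the hole, carries the extra symbol $\Box$. We write $\mathrm C_\Sigma$ for the set of contexts, and $ct$ for the result of filling the hole of $c$ with $t$.

### Tree Series and Weighted Tree Automata

We fix a tree series $\psi\colon\mathrm T_\Sigma\to\mathbb S$. A context $c$ with $\psi(ct)\ne0$ is a *sign of life* for $t$. For $C\subseteq\mathrm C_\Sigma$, the equivalence $s\equiv_C t$ means that some $a\neq0$ satisfies $\psi(cs)=a\cdot\psi(ct)$ for all $c\in C$. We omit the subscript if $C=\mathrm C_\Sigma$.

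A *dwta* $A=(\Sigma,Q,\delta,\lambda)$ has a finite state set $Q$, a partial transition function $\delta\colon\Sigma(Q)\to Q\times(\mathbb S\setminus\{0\})$, and final weights $\lambda\colon Q\to\mathbb S$. The partial function $\hat\delta$ on $\mathrm T_\Sigma$ is given by
$$\hat\delta(f[t_1,\dots,t_k])=(q,\;b\cdot a_1\cdots a_k)$$
whenever $\hat\delta(t_i)=(q_i,a_i)$ for all $i$ and $\delta(f[q_1,\dots,q_k])=(q,b)$. It is undefined otherwise. We put $A(t)=a\cdot\lambda(q)$ if $\hat\delta(t)=(q,a)$, and $A(t)=0$ if $\hat\delta(t)$ is undefined. The dwta *computes* $\psi$ if $A(t)=\psi(t)$ for all $t$. It is *minimal* if no dwta with fewer states computes the same series.

The only fact we need about dwta is that a context acts like a final weight mapping.

**Lemma 1.** *For every dwta $A=(\Sigma,Q,\delta,\lambda)$ and context $c$, there is a mapping $\lambda_c\colon Q\to\mathbb S$ such that, for all trees $t$,*
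$$A(ct)=\begin{cases}a\cdot\lambda_c(q)&\text{if }\hat\delta(t)=(q,a),\\ 0&\text{if }\hat\delta(t)\text{ is undefined.}\end{cases}$$

*Proof.* We use induction on the depth of the hole, starting with $\lambda_\Box=\lambda$. Let $c=d\,f[t_1,\dots,\Box,\dots,t_k]$, where $d$ is a context and the hole is the $i$th argument of $f$. If $\hat\delta(t_j)=(q_j,a_j)$ for all $j\ne i$ and $\delta(f[q_1,\dots,q,\dots,q_k])=(p,b)$, put $\lambda_c(q)=b\cdot\lambda_d(p)\cdot\prod_{j\ne i}a_j$. Otherwise put $\lambda_c(q)=0$. The formula for $c$ and $t$ is then the formula for $d$ and $f[t_1,\dots,t,\dots,t_k]$. □

### The Minimal Adequate Teacher

A *coefficient query* for a tree $t$ is answered by $\psi(t)$. An *equivalence query* $\text{EQUAL?}(A)$ is answered by $\bot$ if $A$ computes $\psi$, and otherwise by an arbitrary *counterexample*, i.e., a tree $t$ with $A(t)\ne\psi(t)$. The algorithms below obtain all values of $\psi$ by coefficient queries.

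## 3 The abstract data type and its learner

The definitions and algorithms in this section are those of [7].

**Definition 2 (see [7, Definition 3]).** *An* abstract observation table $(S,T,\mathrm{sol},\rho)$ *consists of finite sets of trees with $S\subseteq T\subseteq\Sigma(S)$ and mappings $\mathrm{sol}\colon S\to\mathrm C_\Sigma$ and $\rho\colon T\to S$. Writing $t\rho$ for $\rho(t)$, we require for all $t\in T$ that*

1. $\mathrm{sol}(t\rho)=\Box$ *if* $\psi(t)\ne0$,
2. $\mathrm{sol}(t\rho)$ *is a sign of life for $t$, and*
3. $t\not\equiv s$ *for all* $s\in S\setminus\{t\rho\}$.

Since $S\subseteq\Sigma(S)$, the set $S$ is closed under taking subtrees. By condition 3, we have $s\rho=s$ for $s\in S$, and distinct members of $S$ are inequivalent. Condition 2, applied to $t$ and to $t\rho$, shows that
$$w(t)=\frac{\psi(\mathrm{sol}(t\rho)\,t)}{\psi(\mathrm{sol}(t\rho)\,(t\rho))}$$
is defined and nonzero for every $t\in T$. For $s\in S$, it equals $1$.

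A *correct implementation* provides the following three operations. Each of them, when its pre-condition holds, terminates with an abstract observation table $(S',T',\mathrm{sol}',\rho')$ that satisfies its post-condition.

| Operation | Pre-condition | Post-condition |
|---|---|---|
| INITIALIZE | none | $S'=T'=\emptyset$ |
| ADDTRANSITION$(t,c)$ | $t\in\Sigma(S)\setminus T$ and $\psi(ct)\ne0$ | $S\subseteq S'$ and $T\cup\{t\}\subseteq T'$ |
| ADDSTATE$(t,c)$ | $t\in T$ and $\psi(ct)\ne w(t)\cdot\psi(c(t\rho))$ | $S\cup\{t\}\subseteq S'$ and $T\subseteq T'$ |

In [7], the inequality for ADDSTATE is written with both sides divided by the nonzero value $\psi(\mathrm{sol}(t\rho)\,t)$, and likewise for line 4 of Algorithm 2 below. The two forms are equivalent. From now on, we fix an arbitrary correct implementation.

**Definition 3 (see [7, Definition 4]).** *The hypothesis of $\mathrm{aot}=(S,T,\mathrm{sol},\rho)$ is the dwta $A_{\mathrm{aot}}=(\Sigma,S,\delta,\lambda)$, where $\lambda(s)=\psi(s)$ for $s\in S$, $\delta(t)=(t\rho,w(t))$ for $t\in T$, and $\delta$ is undefined on $\Sigma(S)\setminus T$.*

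**Algorithm 1** The learner

```
1: aot.INITIALIZE
2: loop
3:   t ← EQUAL?(A_aot)
4:   if t = ⊥ then return A_aot
5:   aot ← EXTEND(aot, t)
```

We call EXTEND *correct* if, given a table and a counterexample to its hypothesis, it terminates with a table in which $S$ and $T$ have lost no elements and at least one of them has grown.

**Theorem 4 (see [7, Theorem 6]).** *Suppose that EXTEND is correct and that some dwta computes $\psi$. Then Algorithm 1 terminates, and its output is a minimal dwta computing $\psi$.*

*Proof.* Let $B=(\Sigma,Q,\eta,\nu)$ be any dwta computing $\psi$, and consider any table. Each $s\in S$ has a sign of life, so $\hat\eta(s)$ is defined by Lemma 1. If $s,s'\in S$ satisfy $\hat\eta(s)=(q,a)$ and $\hat\eta(s')=(q,a')$, the same lemma gives
$$\psi(cs)=a\cdot\nu_c(q)=\frac{a}{a'}\cdot\psi(cs')\qquad\text{for all }c\in\mathrm C_\Sigma .$$
Thus $s\equiv s'$, and so $s=s'$. Hence $|S|\le|Q|$, and therefore $|T|\le|\Sigma(Q)|$.

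Every call of EXTEND in line 5 increases $|S|+|T|$, so the teacher eventually approves a hypothesis. This hypothesis computes $\psi$ and has $|S|\le|Q|$ states. As $B$ was arbitrary, it is minimal. □

It remains to treat EXTEND. In line 1 of the following algorithm, any decomposition of the stated form may be chosen.

**Algorithm 2** EXTEND(aot, $t$) for $\mathrm{aot}=(S,T,\mathrm{sol},\rho)$

```
1: choose a context c and u ∈ Σ(S) \ S with t = cu
2: if u ∉ T then
3:   return aot.ADDTRANSITION(u, c)
4: else if ψ(cu) ≠ w(u) · ψ(c(uρ)) then
5:   return aot.ADDSTATE(u, c)
6: else
7:   return EXTEND(aot, c(uρ))
```

**Lemma 5.** *EXTEND, as given by Algorithm 2, is correct.*

*Proof.* Let $A=A_{\mathrm{aot}}$. Since $\delta(s)=(s,1)$ for $s\in S$, structural induction gives
$$\hat\delta(u)=\delta(u)\qquad\text{for all }u\in\Sigma(S),\tag{1}$$
where both sides may be undefined. In particular, $A(s)=\lambda(s)=\psi(s)$ for $s\in S$. So a counterexample $t$ is not in $S$, and line 1 can be executed: a smallest subtree of $t$ outside $S$ will do for $u$. Consider any choice $t=cu$ made there.

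In line 3, $\hat\delta(u)$ is undefined by (1), so $\psi(cu)\ne A(cu)=0$ by Lemma 1. Thus the pre-condition of ADDTRANSITION holds, and $T$ gains $u$. In line 5, the pre-condition of ADDSTATE has just been tested, and $S$ gains $u$. In line 7, we have $\hat\delta(u)=(u\rho,w(u))$ and $\hat\delta(u\rho)=(u\rho,1)$ by (1). Lemma 1 and the outcome of the test in line 4 yield
$$w(u)\cdot A(c(u\rho))\;=\;A(cu)\;\ne\;\psi(cu)\;=\;w(u)\cdot\psi(c(u\rho)),$$
so $c(u\rho)$ is again a counterexample.

To see that the recursion ends, call a node *open* if the subtree rooted there is not in $S$. Recall that $S$ is closed under subtrees. In $cu$, the position of the hole and all its ancestors are therefore open, whereas in $c(u\rho)$ no node at or below that position is open. All remaining nodes root the same subtree in both trees. Hence each recursive call has fewer open nodes. □

Theorem 4 and Lemma 5 together give the main theorem of [7].

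**Corollary 6 (see [7, Corollary 8]).** *Let $\psi$ be computed by a dwta over a commutative semifield. For every correct implementation of abstract observation tables and every teacher for $\psi$, Algorithm 1, using Algorithm 2, terminates with a minimal dwta computing $\psi$.*

Condition 1 of Definition 2 was never used, so the corollary also holds for implementations that maintain only conditions 2 and 3. In that generality, the statement of [7, Lemma 5] that $A_{\mathrm{aot}}$ agrees with $\psi$ on $T$ is false. For example, let $\alpha,\beta$ have rank 0 and $g$ rank 1, and let $\psi$ be $1$ on $\beta$, $g[\alpha]$, and $g[\beta]$, and $0$ elsewhere. Take $S=\{\alpha\}$, $T=\{\alpha,\beta\}$, and $\mathrm{sol}(\alpha)=g[\Box]$. Conditions 2 and 3 hold, but $A_{\mathrm{aot}}(\beta)=0\ne\psi(\beta)$. This does no harm: given the counterexample $\beta$, the learner calls ADDSTATE$(\beta,\Box)$.

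## 4 Observation Tables

Corollary 6 applies to every correct implementation, including the observation trees of [7], which generalize a data structure of Kearns and Vazirani [11]. To make the learnability of dwta self-contained, we verify the classical implementation of [7, 12].

**Lemma 7 (cf. [7, Lemma 10]).** *Abstract observation tables can be correctly implemented using coefficient queries.*

*Proof.* Store finite sets $S\subseteq T\subseteq\Sigma(S)$, a finite set $C$ of contexts containing $\Box$, and the values $\psi(ct)$ for $c\in C$ and $t\in T$. The invariant is that each $t\in T$ has a sign of life in $C$, and that $S$ is a system of representatives for $\equiv_C$ on $T$.

Let $t\rho$ be the representative of $t$, and let $\mathrm{sol}(s)\in C$ be a sign of life for $s$, chosen to be $\Box$ if possible. Conditions 1 and 2 hold because $t$ and $t\rho$ have the same signs of life in $C$. Condition 3 holds because $t\equiv s$ implies $t\equiv_C s$.

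INITIALIZE sets $S=T=\emptyset$ and $C=\{\Box\}$. The other two operations set $T'=T\cup\{t\}$ and $C'=C\cup\{c\}$. Then ADDTRANSITION extends $S$, and ADDSTATE extends $S\cup\{t\}$, to a system $S'$ of representatives for $\equiv_{C'}$ on $T'$.

This extension is possible because the trees to be kept are pairwise inequivalent under $\equiv_{C'}$. Indeed, $\equiv_{C'}$ refines $\equiv_C$, so only the pair $t,t\rho$ in ADDSTATE needs checking. If $t\equiv_{C'}t\rho$ held with factor $a$, the context $\mathrm{sol}(t\rho)$ would force $a=w(t)$, and the context $c$ would then contradict the pre-condition.

Finally, $T'\subseteq\Sigma(S)\subseteq\Sigma(S')$, and the tree added by ADDTRANSITION has the sign of life $c$. So the invariant and the post-conditions hold. □
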